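# Computational breakdown points in robust matrix regression with Gaussian design: polynomial-time estimators and matching low-degree bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a fraction $\varepsilon$ of the responses an adversary may replace before a low-rank coefficient matrix can no longer be estimated in polynomial time. The design is Gaussian and uncorrupted, and the adversary sees it. Exhaustive search tolerates every $\varepsilon<1/2$, whereas $\ell_1$ regression is known to stop at $\varepsilon_1\approx0.239$. We study the question through thresholds $\varepsilon_1\le\varepsilon_2\le\cdots$ defined by a one-dimensional moment problem.

For reduced-rank regression with $p$ predictors, we give a polynomial-time estimator that tolerates every fixed $\varepsilon<\varepsilon_2$ from $O(p)$ observations, and we prove that $0.3119<\varepsilon_2<0.3121$. For $k\ge3$, it tolerates every fixed $\varepsilon<\min(\varepsilon_k,1/2)$ from $p^{k/2}$ observations, up to logarithmic factors. Conversely, if $\varepsilon>\varepsilon_k$ and $n\le p^{(k+1)/2-c}$, low-degree polynomials fail on a testing problem that any such estimator would solve. Under the low-degree hypothesis, the thresholds are therefore exact. The same results hold for $p\times q$ trace regression with $pq$ in place of $p$. There, under the same hypothesis, a rank constraint cannot lower the exponent of the sample size once $\varepsilon>\varepsilon_1$.

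**Keywords** Breakdown point · Huber loss · Low-degree polynomials · Matrix-valued parameters · Reduced-rank regression

## 1 Introduction

The most basic question about a robust estimator is how much contamination it survives. For large data sets the question has a second half, because the estimator must also be computable. Least median of squares (Rousseeuw, 1984) survives any fraction of outliers below one half, but no efficient algorithm for it is known in high dimensions. Estimators based on convex losses are easy to compute, but they may fail much earlier.

Matrix-valued parameters bring the same tension. She and Chen (2017) and Gao (2020) obtain strong guarantees for robust reduced-rank regression with estimators defined by non-convex problems. Jing et al. (2023) put computation first. They minimize the Huber, $\ell_1$ or Tukey loss over a nuclear norm ball by the Frank–Wolfe algorithm, and report good results with 30% to 50% of the rows contaminated. Their theory concerns independent noise, and the positions and signs of their simulated outliers do not depend on the design. This leaves open whether such fractions can be tolerated efficiently when the outliers are arbitrary, and whether low rank helps.

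The benchmark comes from scalar regression with Gaussian design. Candès and Tao (2005) showed that $\ell_1$ regression corrects a constant fraction of arbitrary errors, and Dwork et al. (2007) found its exact limit, $0.239$. Karmalkar and Price (2019) extended that threshold to sparse regression with noise, and Xu et al. (2022) to low-rank recovery. Fractions close to one half can be handled when the corrupted positions are independent of the design (Charisopoulos et al., 2021). Sum-of-squares methods handle even a majority of outliers by returning a list, at a large polynomial sample size (Karmalkar et al., 2019; Raghavendra & Yau, 2020).

Computational lower bounds are known for that list problem (Diakonikolas et al., 2021b), and for the size of the error under response contamination (Diakonikolas et al., 2026). To our knowledge, no polynomial-time method was known to pass $0.239$ against arbitrary corruption at a linear sample size, and the limit of such methods had not been located.

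This article makes three contributions, all for Gaussian designs with corruption confined to the responses.

1. We construct a polynomial-time estimator that passes $0.239$. It reaches $\varepsilon_2\approx0.312$ at a linear sample size, and further thresholds $\varepsilon_k$ as the sample size grows. Its guarantee holds simultaneously for all corruptions.
2. We prove matching lower bounds against low-degree polynomials. They extend to all polynomial-time methods under the low-degree hypothesis, which is unproved.
3. We determine $\varepsilon_2$ to three decimals by an explicit certificate and an explicit adversary, and we bound the later thresholds.

**Table 1** Order of the sample size needed in polynomial time. Upper bounds in the last row carry logarithmic factors. The entries $p$ and $r(p+q)$ are necessary for identifiability. The exponents in the other entries are optimal under the low-degree hypothesis.

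| Fraction of outliers | Reduced-rank regression | Trace regression, rank $r$ |
|---|---|---|
| $\varepsilon<\varepsilon_1\approx0.239$ | $p$ | $r(p+q)$ |
| $\varepsilon_1<\varepsilon<\varepsilon_2\approx0.312$ | $p$ | $pq$ |
| $\varepsilon_{k-1}<\varepsilon<\min(\varepsilon_k,1/2)$, $k\ge3$ | $p^{k/2}$ | $(pq)^{k/2}$ |

Several ingredients come from earlier work. Hardness through moment matching follows Diakonikolas et al. (2017). Our moment condition and low-degree calculation are those behind the generative exponent of Damian et al. (2024), who treat independent samples from a single-index model. Using Hermite tensors to reduce a search to boundedly many dimensions appears in Diakonikolas et al. (2021a). The matrix that we form from a tensor of odd order is adapted from Hopkins et al. (2015). The main new analytic step is to control these matrices uniformly over all responses, at the sample size that independent responses already require.

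Section 2 describes the models and the estimator. Section 3 states the main results, and Section 4 evaluates the thresholds. Section 5 collects intermediate results. Proofs are in the Appendices.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The sum of the $s$ largest singular values of $A$ is $\|A\|_{(s)}$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $h_j$ is the $j$-th orthonormal Hermite polynomial. The Hermite tensor $H_j(x)$ is the symmetric tensor with $\langle H_j(x),v^{\otimes j}\rangle=h_j(x^\top v)$ for all unit $v$. For standard Gaussian $x$ and $j\ge1$, it is centered and
$$
\mathbb E\langle H_j(x),F\rangle^2\le\|F\|_F^2, \tag{1}
$$
with equality for symmetric $F$. Running times count real arithmetic operations and singular value decompositions.

## 2 Methodology

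### 2.1 Reduced-rank regression

We observe $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times q}$. The target $C^*=[c_1^*,\dots,c_q^*]$ has rank at most $r$.

**Assumption 1** The rows $x_i$ of $X$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ nonsingular and unknown. There are unknown $\sigma_1,\dots,\sigma_q\ge0$ such that
$$
\#\{i:|y_{ij}-x_i^\top c_j^*|>\sigma_j\}\le\varepsilon n,\qquad j=1,\dots,q.
$$
We put $\sigma=(\sum_j\sigma_j^2)^{1/2}$.

Nothing else is assumed about $Y$. The exceptional cells may fill whole rows or differ between columns, and their positions and values may depend on $X$ and $C^*$. Heavy-tailed noise is covered by taking $\sigma_j$ to be a high quantile and counting the remaining tail in $\varepsilon$.

We first describe the estimator for one response vector $y\in\mathbb R^n$ and standard Gaussian covariates $x_i\in\mathbb R^d$. Fix an order $k\ge2$. For weights $w\in[-1,1]^n$, let
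$$
M_j(w)=\frac1n\sum_{i=1}^n w_iH_j(x_i),\qquad j=1,\dots,k.
$$
We associate a matrix $N_j(w)$ with each order. If $j=1$ or $j$ is even, $N_j(w)$ is $M_j(w)$ reshaped to size $d^{\lceil j/2\rceil}\times d^{\lfloor j/2\rfloor}$. If $j\ge3$ is odd, view a tensor $F$ of order $j$ as $d$ square slices $F_1,\dots,F_d$ of side $d^{(j-1)/2}$, and set
$$
F\circ F'=\sum_{\nu=1}^dF_\nu\otimes F'_\nu,\qquad
N_j(w)=\frac1{n^2}\sum_{i\ne i'}w_iw_{i'}\,H_j(x_i)\circ H_j(x_{i'}).
$$

For $b\in\mathbb R^d$, let $\operatorname{med}(b)$ be the $\lceil n/2\rceil$-th smallest of the numbers $|y_i-x_i^\top b|$. We build a list $\mathcal L(b)$ of possible improvements of $b$. If $\operatorname{med}(b)=0$, the list is $\{b\}$. Otherwise it is formed as follows.

1. For $l=0,\dots,l_0$, set $w_i^{(l)}=\tanh^l\{(y_i-x_i^\top b)/\operatorname{med}(b)\}$.
2. For each $l$ and each $j\le k$, take the $s_0$ leading left singular vectors of $N_j(w^{(l)})$. Reshape each into a matrix with $d$ rows, and take the $s_1$ leading left singular vectors of that matrix. Where fewer exist, take them all. Let $V(b)\subseteq\mathbb R^d$ be the span of the resulting vectors.
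3. Let $\mathcal L(b)$ consist of $b$ and the points $b+\operatorname{med}(b)z$, where $z$ runs over a $\rho/(2A)$-net of the ball of radius $A$ in $V(b)$.

The constants $l_0,s_0,s_1,\rho,A$, and $T$ below, depend only on $(k,\varepsilon)$ and are fixed in the proofs. Hence the dimension of $V(b)$ and the size of $\mathcal L(b)$ are bounded independently of $n$ and $d$.

**Algorithm 1** Spectral search with median selection

```
Input: (x_i, y_i) for i = 1, ..., n; number of rounds m
b ← 0
repeat m times
    S ← {b}
    repeat T times:  S ← union of L(b') over b' in S
    b ← a minimizer of med(·) over S
Output: b
```

To apply this under Assumption 1, draw an independent standard Gaussian matrix $Z\in\mathbb R^{n\times p}$ and put $R=(X^\top X)^{-1/2}(Z^\top Z)^{1/2}$. Run Algorithm 1 on each column of $Y$ with design $XR$, obtaining $b_1,\dots,b_q$. Define $\hat C$ by requiring that $X\hat C$ be a best rank-$r$ approximation of $XR[b_1,\dots,b_q]$.

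### 2.2 Trace regression

Our second model has scalar responses and matrix covariates. The target $\Theta^*\in\mathbb R^{p\times q}$ has rank at most $r$.

**Assumption 2** The matrices $X_1,\dots,X_n$ have independent standard normal entries. For an unknown $\sigma\ge0$,
$$
\#\{i:|y_i-\langle X_i,\Theta^*\rangle|>\sigma\}\le\varepsilon n .
$$

We consider two estimators. One is Algorithm 1 applied to the vectorized covariates, with $d=pq$. The other is the penalized Huber estimator of the kind studied by Jing et al. (2023):
$$
\hat\Theta_\eta\in\operatorname*{argmin}_\Theta\Big\{\frac1{n\eta}\sum_{i=1}^n\ell_\eta(y_i-\langle X_i,\Theta\rangle)+\gamma\|\Theta\|_*\Big\}. \tag{2}
$$
Here $\ell_\eta(u)=u^2/2$ for $|u|\le\eta$, and $\ell_\eta(u)=\eta|u|-\eta^2/2$ otherwise.

### 2.3 The thresholds and other loss functions

**Definition 1** A *$k$-mask* is a pair $(g,y)$ of real random variables with $g\sim N(0,1)$ and
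$$
\mathbb E\{h_j(g)\mid y\}=0,\qquad j=1,\dots,k.
$$
The threshold $\varepsilon_k$ is the infimum of $\mathbb P(y\ne g)$ over all $k$-masks.

A mask describes an adversary. If the clean response is $tg$, where $t$ is the norm of the parameter, the adversary reports $ty$. The first $k$ conditional moments of the covariates given the response then carry no information about the parameter.

This explains why changing the loss is not enough. Under a 1-mask, $\mathbb E\{\psi(y_i)X_i\}=0$ for every bounded $\psi$. Zero is then a stationary point of the population risk for the Huber, $\ell_1$, check and Tukey losses alike, however large $t$ is. For the convex losses among these, zero is a minimizer.

## 3 Theory

### 3.1 Convergence of the algorithm

We use the sample size condition
$$
n\ge K_0\,d\quad\text{if }k=2,\qquad n\ge K_0\,d^{k/2}(\log n)^{a_k}\quad\text{if }k\ge3, \tag{3}
$$
where $n\ge3$ and $a_k$ depends only on $k$.

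**Proposition 1** *Let $k\ge2$, $\varepsilon<\min(\varepsilon_k,1/2)$ and $\delta>0$. There are constants $K_0=K_0(k,\varepsilon,\delta)$ and $K=K(k,\varepsilon)$ with the following property. Suppose that $x_1,\dots,x_n$ are independent $N(0,I_d)$ vectors and that (3) holds. Then, with probability at least $1-\delta$, simultaneously for all $(\beta,y,\sigma)$ satisfying*
$$
\#\{i:|y_i-x_i^\top\beta|>\sigma\}\le\varepsilon n, \tag{4}
$$
*one round of Algorithm 1 maps any $b$ to a point $b^+$ with*
$$
\|b^+-\beta\|\le\tfrac12\|b-\beta\|+K\sigma .
$$
*Each round takes time polynomial in $n$.*

The algorithm needs neither $\sigma$ nor a bound on $\|\beta\|$. When $\sigma=0$, it converges linearly to $\beta$ itself. Its constants come from a compactness argument and from nets, so the result concerns what is possible in polynomial time. We make no claim of practical speed.

### 3.2 Statistical properties

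**Theorem 1** (Reduced-rank regression) *Let $k\ge2$, $\varepsilon<\min(\varepsilon_k,1/2)$ and $\delta>0$. Suppose that (3) holds with $d=p$ and a sufficiently large $K_0(k,\varepsilon,\delta)$. With probability at least $1-\delta$ over $(X,Z)$, for all $C^*$ of rank at most $r$ and all $Y$ satisfying Assumption 1,*
$$
\|\Sigma^{1/2}(\hat C-C^*)\|_F\le K_1\big(\sigma+2^{-m}\|\Sigma^{1/2}C^*\|_F\big), \tag{5}
$$
*where $K_1$ depends only on $(k,\varepsilon)$.*

For fixed $\varepsilon>0$, the order $\sigma$ cannot be improved. Take a unit vector $v$ and a small constant $c=c(\varepsilon)$. With high probability, $Y=0$ satisfies Assumption 1 for both of the rank-one matrices $\pm c\,\Sigma^{-1/2}v(\sigma_1,\dots,\sigma_q)$.

**Theorem 2** (Trace regression) *Each of the following bounds holds, with the stated probability over the design, for all $\Theta^*$ of rank at most $r$ and all $y$ satisfying Assumption 2.*

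*(a) Let $\varepsilon<\varepsilon_1$, $\gamma=30\sqrt{(p+q)/n}$ and $n\ge K_0r(p+q)/(\varepsilon_1-\varepsilon)^2$, where $K_0$ is an absolute constant. With probability at least $1-2e^{-(p+q)}$,*
$$
\|\hat\Theta_\eta-\Theta^*\|_F\le\frac{2\sigma+\eta}{\varepsilon_1-\varepsilon}.
$$

*(b) Let $k\ge2$ and $\varepsilon<\min(\varepsilon_k,1/2)$, and suppose that (3) holds with $d=pq$ and $K_0$ as in Proposition 1. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$
\|\hat\Theta-\Theta^*\|_F\le K_1\big(\sigma+2^{-m}\|\Theta^*\|_F\big). \tag{6}
$$

Part (a) is a version for the estimator (2) of the known $\ell_1$ results cited in the Introduction. We include it because the next section shows that, under the low-degree hypothesis, no polynomial-time method improves its threshold when $n\le(pq)^{1-c}$.

### 3.3 Computational limits

Fix a $k$-mask and a noise level $\sigma_0\ge0$, and let $d=pq$. We compare two laws for $(X_i,y_i)_{i\le n}$. Under both, the $X_i$ are independent standard Gaussian $p\times q$ matrices.

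- Under $P$, draw $\Theta=uv^\top$, with $u$ and $v$ independent and uniform on $\{\pm p^{-1/2}\}^p$ and $\{\pm q^{-1/2}\}^q$. Draw each $y_i$ independently from the mask given $g=\langle X_i,\Theta\rangle$, and add independent $N(0,\sigma_0^2)$ noise.
- Under $Q$, the responses have the same marginal law but are independent of the design.

The case $q=1$ is a regression with $p$ predictors. Appending zero columns to its response makes it a reduced-rank regression of rank one.

**Theorem 3** *Let $k\ge1$. Let $f\in L^2(Q)$ be a polynomial of degree at most $D$ in the design, with coefficients that are arbitrary functions of the responses. If $\xi=2Dn^{1/(k+1)}d^{-1/2}\le1/2$, then*
$$
(\mathbb E_Pf-\mathbb E_Qf)^2\le2\xi^{k+1}\operatorname{Var}_Qf .
$$

Theorem 3 is unconditional. To pass to general algorithms we use the following instance of the low-degree hypothesis (Hopkins, 2018; Kunisky et al., 2022).

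**Assumption 3** Consider the testing problems above, with $n$ polynomially bounded in $d$. Suppose that, for some $c>0$, the ratio $(\mathbb E_Pf-\mathbb E_Qf)^2/\operatorname{Var}_Qf$ tends to zero uniformly over $f$ of degree at most $d^c$. Then no polynomial-time test has both error probabilities at most $1/4$ for all large $d$.

Hypotheses of this kind fail for some other problems (Jia & Vijayaraghavan, 2026). We use Assumption 3 only for the next result. Say that an estimator *tolerates* $\varepsilon$ if it satisfies the uniform guarantee (5) or (6) with some constant $K_1$ and with probability at least $0.9$.

**Corollary 1** *Suppose that Assumption 3 holds. Let $d=p$ in reduced-rank regression and $d=pq$ in trace regression. Let $k\ge1$, $\varepsilon_k<\varepsilon<1/2$ and $c>0$. If $n\to\infty$ with $n\le d^{(k+1)/2-c}$, then no polynomial-time estimator tolerates $\varepsilon$, even for rank one.*

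Thus, for $n=d^a$ with $k/2<a<(k+1)/2$ and $k\ge2$, the largest tolerable fraction below one half has supremum $\min(\varepsilon_k,1/2)$ under Assumption 3. In trace regression with $r(p+q)\ll n\le(pq)^{1-c}$, the supremum is $\varepsilon_1$, which the Huber estimator already reaches.

These limits are computational. By Lemma 2 below, a global minimizer of $\operatorname{med}(\cdot)$ has error $O(\sigma)$ for every fixed $\varepsilon<1/2$ as soon as $n\ge K_0d$.

## 4 Numerical values of the thresholds

**Theorem 4** *The thresholds satisfy*
$$
\varepsilon_1=2\{1-\Phi(\sqrt{2\log2})\}\approx0.239,\qquad 0.3119<\varepsilon_2<0.3121,
$$
$$
\varepsilon_3<0.484,\qquad \varepsilon_4\ge\tfrac13,\qquad \varepsilon_{12}\ge\tfrac{19}{35}>\tfrac12 .
$$

Consider the range of contamination in the experiments of Jing et al. (2023), now with arbitrary outliers. At 30%, the population Huber risk can be minimized at zero, yet Algorithm 1 succeeds with $O(p)$ rows. Under Assumption 3, a polynomial-time method needs about $p^{3/2}$ rows or more at 35%, and about $p^2$ or more at 49%. For every fixed fraction below one half, $p^6$ rows suffice up to logarithmic factors.

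We have not evaluated $\varepsilon_k$ for $k\ge3$ beyond these bounds. The match between Theorems 1 and 2 and Corollary 1 does not depend on those values.

## 5 Intermediate theoretical results

Throughout this section, $x_1,\dots,x_n$ are independent $N(0,I_d)$ vectors and $k\ge2$. We write $\mu_k$ for the $k$-th absolute moment of $N(0,1)$.

### 5.1 The design and the median residual

**Lemma 1** *Let $c,\delta>0$ and $n\ge K_0(k,c,\delta)d^{k/2}$. With probability at least $1-\delta$, the following holds for every unit $v$. The empirical distribution function of $(x_i^\top v)_{i\le n}$ is uniformly within $c$ of $\Phi$, and $n^{-1}\sum_i|x_i^\top v|^k\le\mu_k+c$.*

**Lemma 2** *Let $\varepsilon<1/2$. There is $A_0=A_0(\varepsilon)\ge1$ such that, on the event of Lemma 1 with $c\le(1/2-\varepsilon)/8$, condition (4) implies*
$$
A_0^{-1}\|b-\beta\|-\sigma\le\operatorname{med}(b)\le A_0\|b-\beta\|+\sigma\qquad\text{for all }b .
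$$

### 5.2 Finding a direction of progress

Below $\varepsilon_k$, the adversary cannot cancel all of the first $k$ moments.

**Lemma 3** *Let $\varepsilon<\varepsilon_k$ and $A\ge1$. There are $c\in(0,1]$ and an integer $l_0$ with the following property. Suppose that real random variables $(g,y)$ and a number $\theta\in[1/A,A]$ satisfy*
$$
\sup_t|\mathbb P(g\le t)-\Phi(t)|\le c,\qquad \mathbb E|g|^k\le\mu_k+c,\qquad \mathbb P(|y-\theta g|>c)\le\varepsilon .
$$
*Then $|\mathbb E\{\tanh^l(y)h_j(g)\}|\ge c$ for some $0\le l\le l_0$ and $1\le j\le k$.*

The adversary can also create misleading directions. The next lemma shows that their number is bounded, whatever the weights are.

**Lemma 4** *Let $c,\delta>0$ and an integer $s_0$ be given. Suppose that (3) holds with $K_0=K_0(k,c,\delta,s_0)$. With probability at least $1-\delta$, for all $w\in[-1,1]^n$, $j\le k$ and $s\le s_0$,*
$$
\|N_j(w)\|_{(s)}\le5\sqrt s. \tag{7}
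$$
*On the same event, for odd $j\ge3$, unit $v$ and $u=v^{\otimes(j-1)}$,*
$$
u^\top N_j(w)u\ge\langle M_j(w),v^{\otimes j}\rangle^2-c^2/2. \tag{8}
$$

## Appendices

### Appendix 1: Proofs for the algorithm

**Proof of Lemma 1** Half-spaces have VC dimension $d+1$. The expected uniform deviation of the distribution functions is therefore $O(\sqrt{d/n})$ (Vershynin, 2018, Chapter 8), and Markov's inequality gives the first claim.

For the second, write $\sup_v\|Xv\|_k=\sup_{v,z}z^\top Xv$, where $z$ ranges over the unit ball of the dual norm. As $k\ge2$, this ball lies in the Euclidean unit ball. For unit $v,v'$,
$$
\|zv^\top-z'v'^\top\|_F^2=\|z-z'\|^2+\langle z,z'\rangle\|v-v'\|^2\le\|z-z'\|^2+\|v-v'\|^2 .
$$
The Sudakov–Fernique inequality bounds the expected supremum by $(n\mu_k)^{1/k}+\sqrt d$. The supremum is 1-Lipschitz in $X$, so Gaussian concentration and division by $n^{1/k}$ complete the proof. □

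**Proof of Lemma 2** Put $\kappa=1/2-\varepsilon$ and $t=\|b-\beta\|$. The case $t=0$ is immediate. Choose $A_0$ so that the events $|g|>A_0$ and $|g|\le1/A_0$ each have standard normal probability at most $\kappa/2$. Then each of the inequalities
$$
|x_i^\top(\beta-b)|>A_0t,\qquad |x_i^\top(\beta-b)|\le t/A_0
$$
holds for at most $3\kappa n/4$ indices.

The first count shows that more than $n/2$ absolute residuals are at most $A_0t+\sigma$. In the other direction, at least $\kappa n$ non-exceptional indices have absolute residual at most $\operatorname{med}(b)$. For these, $|x_i^\top(\beta-b)|\le\operatorname{med}(b)+\sigma$. The second count gives $\operatorname{med}(b)+\sigma\ge t/A_0$. □

**Proof of Lemma 3** Suppose not. Then for every integer $m$ there is a counterexample $(g_m,y_m,\theta_m)$ with $c=1/m$ and $l_0=m$. Along a subsequence, $\theta_m\to\theta$ and $(g_m,\tanh y_m)$ converges in law to some $(g,z)\in\mathbb R\times[-1,1]$, with $g\sim N(0,1)$.

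Since $\limsup\mathbb E|g_m|^k\le\mathbb E|g|^k$, the variables $|g_m|^k$ are uniformly integrable. Hence $\mathbb E\{z^lh_j(g)\}=0$ for all $l\ge0$ and $1\le j\le k$. Polynomials are dense in $C[-1,1]$, so $\mathbb E\{h_j(g)\mid z\}=0$.

The function $\tanh$ is 1-Lipschitz. By the portmanteau theorem, $\mathbb P(|z-\tanh\theta g|>t)\le\varepsilon$ for every $t>0$. Define $y=\theta^{-1}\operatorname{artanh}z$ when $|z|<1$, and $y=0$ otherwise. As $y$ is a function of $z$, the pair $(g,y)$ is a $k$-mask. It has $\mathbb P(y\ne g)\le\varepsilon<\varepsilon_k$, a contradiction. □

**Proof of Proposition 1** Take $A_0$ from Lemma 2, put $A=2A_0$, and take $c,l_0$ from Lemma 3. Set
$$
c'=\frac{c^2}2,\qquad s_0=\Big\lceil\frac{100}{c'^2}\Big\rceil,\qquad \rho=\frac{c'}{20\sqrt{s_0}},\qquad s_1=\lceil\rho^{-2}\rceil,\qquad K_2=\frac Ac .
$$
We work on the event of Lemma 4, which is proved in Appendix 2, and on that of Lemma 1 with tolerance $\min\{c,(1/2-\varepsilon)/8\}$. Each is given failure probability $\delta/2$. Both depend on the design alone.

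Let $t=\|\beta-b\|>K_2\sigma$ and $v=(\beta-b)/t$. We show that some member of $\mathcal L(b)$ is closer to $\beta$ by a constant factor.

*Step 1: a moment survives.* By Lemma 2, $\theta=t/\operatorname{med}(b)$ lies in $[1/A,A]$. Consider the empirical law of the pairs
$$
\Big(x_i^\top v,\ \frac{y_i-x_i^\top b}{\operatorname{med}(b)}\Big).
$$
Outside the exceptional indices, the second coordinate differs from $\theta$ times the first by at most $\sigma/\operatorname{med}(b)\le c$. Lemma 3 thus gives $l$ and $j$ with $|\langle M_j(w^{(l)}),v^{\otimes j}\rangle|\ge c$.

Write $N=N_j(w^{(l)})$. Directly when $j=1$ or $j$ is even, and by (8) otherwise, we have $\|N^\top u\|\ge c'$ for a tensor power $u$ of $v$.

*Step 2: the search space captures part of $v$.* By (7), $\|N\|\le5$, and all singular values after the first $s_0$ are at most $5/\sqrt{s_0}\le c'/2$. Let $\Pi$ project onto the $s_0$ leading left singular vectors. Then $c'\le5\|\Pi u\|+c'/2$. So one of these vectors, say $F$, has
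$$
|\langle F,u\rangle|\ge \frac{c'}{10\sqrt{s_0}}=2\rho .
$$
Reshaped to have $d$ rows, $F$ satisfies $\|F\|_F=1$ and $\|F^\top v\|\ge2\rho$. Its singular values after the first $s_1$ are at most $\rho$. Hence the projection of $v$ onto $V(b)$ has norm at least $\rho$.

*Step 3: progress.* Choose a net point $z$ within $\rho/(2A)$ of the projection of $\theta v$ onto $V(b)$. By orthogonality and $\operatorname{med}(b)\le At$,
$$
\|b+\operatorname{med}(b)z-\beta\|^2\le(1-\rho^2)t^2+\rho^2t^2/4=(1-3\rho^2/4)t^2 .
$$

*Step 4: selection.* Now let $b$ be arbitrary. Every list contains its starting point. After $T$ expansions, the set $S$ therefore contains a point $b^\circ$ with
$$
\|b^\circ-\beta\|\le\max\{K_2\sigma,\ (1-3\rho^2/4)^{T/2}\|b-\beta\|\}.
$$
Since $\operatorname{med}(b^+)\le\operatorname{med}(b^\circ)$, Lemma 2 gives $\|b^+-\beta\|\le A_0^2\|b^\circ-\beta\|+2A_0\sigma$. It remains to choose $T$ with $A_0^2(1-3\rho^2/4)^{T/2}\le1/2$.

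A round forms boundedly many matrices, each of side at most $d^k\le n^2$. Its cost is thus polynomial in $n$. □

### Appendix 2: Proof of Lemma 4

Fix $j$ and write $H^i=H_j(x_i)$. For $I\subseteq\{1,\dots,n\}$, let $M^I(w)=n^{-1}\sum_{i\in I}w_iH^i$. Let $\omega$ be a vector of independent random signs. All suprema over $w$ are over $[-1,1]^n$.

*Step 1: from arbitrary weights to random signs.* Let $\Psi$ be a fixed seminorm on tensors with $\Psi(F)\le L\|F\|_F$. We claim that
$$
\mathbb E\Big[\sup_w\Psi(M^I(w))-L\Big]_+\le4\,\mathbb E\,\Psi(M^I(\omega)). \tag{9}
$$
Write $\Psi(F)=\sup_{G\in\mathcal G}|\langle F,G\rangle|$, where $\|G\|_F\le L$ on $\mathcal G$. Then
$$
\sup_w\Psi(M^I(w))=\sup_{G\in\mathcal G}\frac1n\sum_{i\in I}|\langle H^i,G\rangle| .
$$
For each $G$, the average has mean at most $L$ by (1). Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) bound the expected uniform deviation from the mean by the right side of (9).

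*Step 2: moment inequalities.* We use two bounds of Tropp (2016). Let the $S_i$ be independent centered matrices, and the $T_i$ independent positive semidefinite matrices, all of side at most $D_0\ge2$. For an absolute constant $K$,
$$
\mathbb E\Big\|\sum S_i\Big\|^2\le K\log D_0\,\max\Big\{\Big\|\sum\mathbb ES_iS_i^\top\Big\|,\Big\|\sum\mathbb ES_i^\top S_i\Big\|\Big\}+K\log^2D_0\ \mathbb E\max_i\|S_i\|^2,
$$
$$
\mathbb E\Big\|\sum T_i\Big\|\le2\Big\|\sum\mathbb ET_i\Big\|+K\log D_0\ \mathbb E\max_i\|T_i\| .
$$

Below, $\lesssim$ hides a constant and a power of $\log n$, both depending only on $j$. Put $\zeta=d^{j/2}/n\le1$. The polynomial $\|H^i\|_F^2$ has degree $2j$ and mean at most $d^j$. Gaussian hypercontractivity therefore gives $\mathbb E\max_i\|H^i\|_F^2\lesssim n^2\zeta^2$.

For a linear map $\Lambda$ from tensors to matrices, define
$$
v(\Lambda)=\max\{\|\mathbb E\Lambda(G)\Lambda(G)^\top\|,\ \|\mathbb E\Lambda(G)^\top\Lambda(G)\|\},
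$$
where $G$ has independent standard normal entries. By (1), replacing $G$ by $H^i$ can only decrease these two matrices in the semidefinite order. For matrices of side polynomial in $n$, it follows that
$$
\mathbb E\|\Lambda(M^I(\omega))\|^2\lesssim\frac{v(\Lambda)}n+\frac1{n^2}\mathbb E\max_{i\in I}\|\Lambda(H^i)\|^2. \tag{10}
$$

*Step 3: order one and even orders.* Apply (9) to $\|\cdot\|_{(s)}$, with $L=\sqrt s$:
$$
\mathbb E\Big[\sup_w\|N_j(w)\|_{(s)}-\sqrt s\Big]_+\le4s\,\mathbb E\|N_j(\omega)\| .
$$
For $j=1,2$, the last expectation is $O(\sqrt{d/n})$ with no logarithm, by the standard bounds for a Gaussian sample mean and covariance. For even $j\ge4$, inequality (10) with $v(\Lambda)=d^{j/2}$ shows that it is $\lesssim\sqrt\zeta$. Markov's inequality gives (7) for these orders.

*Step 4: odd orders with random signs.* Let $j\ge3$ be odd, and put $B=d^{(j-1)/2}$, so that $dB^2=n^2\zeta^2$. Define
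$$
\|F\|_\diamond=\sup_{\|u\|=\|u'\|=1}\Big\{\sum_\nu(u^\top F_\nu u')^2\Big\}^{1/2}.
$$
Then
$$
\|F\circ F'\|_F\le\|F\|_F\|F'\|_F,\qquad \|F\circ F'\|\le\min\{\|F\|_F\|F'\|_\diamond,\ \|F\|_\diamond\|F'\|_F\}. \tag{11}
$$
The first bound follows from the triangle and Cauchy–Schwarz inequalities. For the second, split unit vectors $U,W\in\mathbb R^{B^2}$ into blocks $U_a,W_b\in\mathbb R^B$, and apply Cauchy–Schwarz to
$$
U^\top(F\circ F')W=\sum_{\nu,a,b}(F_\nu)_{ab}\,U_a^\top F'_\nu W_b .
$$
The roles of $F$ and $F'$ can be exchanged by permuting coordinates.

Let $I,J$ be disjoint. We use (10) three times.

First take $\Lambda_0(F)=[F_1,\dots,F_d]$, for which $v(\Lambda_0)=dB$. This gives
$$
\mathbb E\|\Lambda_0(M^J(\omega))\|^2\lesssim dB/n+\zeta^2 .
$$

Next condition on the covariates in $I$, and let $\Lambda(F)$ be block diagonal with blocks $H^i\circ F$ for $i\in I$. Here $v(\Lambda)\le B\max_{i\in I}\|H^i\|_F^2$. Together with (11), this gives
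$$
\mathbb E\max_{i\in I}\|H^i\circ M^J(\omega)\|^2\lesssim n^2\zeta^2(B/n+\zeta^2)\lesssim n^2\zeta^2 .
$$

Finally condition on $M^J(\omega)$, and take $\Lambda(F)=F\circ M^J(\omega)$. The slices of $M^J(\omega)$ are symmetric, so $v(\Lambda)=B\|\Lambda_0(M^J(\omega))\|^2$. The two preceding bounds yield
$$
\mathbb E\|M^I(\omega)\circ M^J(\omega)\|^2\lesssim\frac Bn\Big(\frac{dB}n+\zeta^2\Big)+\zeta^2\lesssim\zeta^2 .
$$
Thus $\alpha_1:=\max_{I\cap J=\emptyset}\mathbb E\|M^I(\omega)\circ M^J(\omega)\|\lesssim\zeta$.

The terms omitted from $N_j$ are controlled by
$$
\Gamma=\frac1{n^2}\sup_{\|u\|=\|u'\|=1}\sum_{i,\nu}(u^\top H^i_\nu u')^2\le\frac1{n^2}\Big\|\sum_iT_i\Big\|,\qquad T_i=\sum_\nu\operatorname{vec}(H^i_\nu)\operatorname{vec}(H^i_\nu)^\top .
$$
We have $\|\mathbb ET_i\|\le d$ and $\|T_i\|\le\|H^i\|_F^2$. Hence $\mathbb E\Gamma\lesssim d/n+\zeta^2\lesssim\zeta$. For all $w$ and all unit $u,u'$,
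$$
\sum_\nu\{u^\top M_j(w)_\nu u'\}^2\le(u\otimes u)^\top N_j(w)(u'\otimes u')+\Gamma. \tag{12}
$$
Take $u=u'=v^{\otimes(j-1)/2}$. By Cauchy–Schwarz, the left side is at least $\langle M_j(w),v^{\otimes j}\rangle^2$. Markov's inequality for $\Gamma$ now proves (8).

Averaging over a uniformly random subset $I$ gives the identity
$$
N_j(w)=4\,\mathbb E_I\{M^I(w)\circ M^{I^c}(w)\}. \tag{13}
$$
Apply (12) and (13) to random signs supported on a fixed set. We obtain
$$
\alpha_2:=\max_I\mathbb E\|M^I(\omega)\|_\diamond\le(4\alpha_1+\mathbb E\Gamma)^{1/2}\lesssim\sqrt\zeta .
$$

*Step 5: odd orders with arbitrary weights.* Fix disjoint $I,J$. We apply (9) to three seminorms.

The first is $\Psi_1(F')=\sup_{\|F\|_F\le1}\|F\circ F'\|_{(s)}$. By (11), it is bounded by both $\sqrt s\|F'\|_F$ and $s\|F'\|_\diamond$. So $L_J=\sup_w\Psi_1(M^J(w))$ satisfies
$$
\mathbb E[L_J-\sqrt s]_+\le4s\alpha_2 .
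$$

The second, conditionally on the covariates in $J$, is $\Psi_2(F)=\sup_w\|F\circ M^J(w)\|_{(s)}$. It is at most $L_J\|F\|_F$, so
$$
\mathbb E\Big[\sup_{w,w'}\|M^I(w')\circ M^J(w)\|_{(s)}-L_J\Big]_+\le4s\,\mathbb E\sup_w\|M^I(\omega)\circ M^J(w)\| .
$$

The third, conditionally on $M^I(\omega)$, is $\Psi_3(F')=\|M^I(\omega)\circ F'\|$. It is at most $\|M^I(\omega)\|_\diamond\|F'\|_F$, so the last expectation is at most $\alpha_2+4\alpha_1$.

Combining the three bounds with (13) and Jensen's inequality,
$$
\mathbb E\Big[\sup_w\|N_j(w)\|_{(s)}-4\sqrt s\Big]_+\le32s\alpha_2+64s\alpha_1\lesssim s\sqrt\zeta .
$$
Under (3), with $a_k$ and $K_0$ large enough, the right side is as small as we wish. Markov's inequality and a union bound over $j\le k$ and $s\le s_0$ complete the proof. □

### Appendix 3: Proofs for the two regression models

**Proof of Theorem 1** The law of $X(X^\top X)^{-1/2}$ is invariant under left rotations, so this matrix is uniform among matrices with orthonormal columns. The two polar factors of a standard Gaussian matrix are independent. Hence $XR$ has independent standard normal entries.

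Column $j$ of $Y$ satisfies (4) for the design $XR$, with $\beta_j=R^{-1}c_j^*$ and noise level $\sigma_j$. The event in Proposition 1 is uniform over responses, so for all $j$ at once,
$$
\|b_j-\beta_j\|\le2K\sigma_j+2^{-m}\|\beta_j\| .
$$
For large $K_0$, the singular values of $XR/\sqrt n$ and $X\Sigma^{-1/2}/\sqrt n$ lie in $[1/2,2]$, except with probability $\delta/2$. Since $XC^*$ has rank at most $r$, truncation to rank $r$ at most doubles the Frobenius distance to $XC^*$. Summing squares over the columns, and using Proposition 1 with $\delta/2$, gives (5). □

**Proof of Theorem 2** Part (b) follows by iterating Proposition 1.

For (a), put $\tau_1=\sqrt{2\log2}$ and $\chi(g)=|g|-2(|g|-\tau_1)_+$. This function is 1-Lipschitz and vanishes at zero. Since $\mathbb E(|g|;|g|>\tau_1)=\mathbb E|g|/2$, the value of $\varepsilon_1$ in Theorem 4 gives $\mathbb E\chi(g)=2\tau_1\varepsilon_1$.

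Consider the supremum of $|n^{-1}\sum_i\chi(\langle X_i,U\rangle)-2\tau_1\varepsilon_1|$ over $\|U\|_F=1$ and $\|U\|_*\le L$. By symmetrization and contraction, its mean is at most $4L(\sqrt p+\sqrt q)/\sqrt n$. It is $n^{-1/2}$-Lipschitz in the design. It therefore exceeds $5L\sqrt{2(p+q)/n}$ with probability at most $e^{-L^2(p+q)}$. A union bound over $L=1,2,4,\dots$ shows that, with the stated probability,
$$
\frac1n\sum_i\chi(\langle X_i,U\rangle)\ge2\tau_1\varepsilon_1-\frac\gamma2\|U\|_*\qquad\text{whenever }\|U\|_F=1 .
$$

Let $\Delta=\hat\Theta_\eta-\Theta^*$, $t=\|\Delta\|_F$ and $z_i=\langle X_i,\Delta\rangle$. The function $\ell_\eta/\eta$ is 1-Lipschitz and lies between $|u|-\eta/2$ and $|u|$. On moving from $\Theta^*$ to $\hat\Theta_\eta$, an ordinary term increases by at least $|z_i|-2\sigma-\eta/2$. An exceptional term decreases by at most $|z_i|$. The sum of $|z_i|$ over exceptional indices is at most $\varepsilon n\tau_1t+\sum_i(|z_i|-\tau_1t)_+$. So the loss in (2) increases by at least
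$$
2\tau_1(\varepsilon_1-\varepsilon)t-\frac\gamma2\|\Delta\|_*-2\sigma-\frac\eta2 .
$$
By decomposability of the nuclear norm, the penalty increases by at least $\gamma(\|\Delta\|_*-2\sqrt{2r}\,t)$. The total increase is nonpositive, and the sample size ensures $2\gamma\sqrt{2r}\le\tau_1(\varepsilon_1-\varepsilon)$. The bound follows because $\tau_1>1$. □

**Proof of Theorem 3** Expand $f$ in Hermite tensors of the vectorized covariates:
$$
f=\sum_{\mathbf j}\Big\langle f_{\mathbf j}(y),\bigotimes_iH_{j_i}(X_i)\Big\rangle,\qquad |\mathbf j|=\sum_ij_i\le D,
$$
with coefficients symmetric within each block. Then $\sum_{\mathbf j\ne0}\mathbb E\|f_{\mathbf j}\|_F^2\le\operatorname{Var}_Qf$.

Under $P$, the responses are independent of $\Theta$. Moreover,
$$
\mathbb E\{H_j(X_i)\mid y_i,\Theta\}=\psi_j(y_i)\Theta^{\otimes j},\qquad \psi_j(y_i)=\mathbb E\{h_j(g)\mid y_i\}.
$$
We have $\mathbb E\psi_j^2\le1$. Also $\psi_j=0$ for $1\le j\le k$, since adding independent noise to the response preserves the mask condition.

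Let $\Theta'$ be an independent copy of $\Theta$. By Cauchy–Schwarz,
$$
(\mathbb E_Pf-\mathbb E_Qf)^2\le\operatorname{Var}_Qf\sum_{\mathbf j}\mathbb E\langle\Theta,\Theta'\rangle^{|\mathbf j|},
$$
where the sum is over $\mathbf j\ne0$ whose nonzero entries are all at least $k+1$. At most $2^tn^{t/(k+1)}$ of these have $|\mathbf j|=t$. Khintchine's inequality gives $\mathbb E|\langle\Theta,\Theta'\rangle|^t\le(t/p)^{t/2}(t/q)^{t/2}$. The sum is therefore at most $\sum_{t\ge k+1}\xi^t\le2\xi^{k+1}$. □

**Proof of Corollary 1** Suppose that an estimator tolerates $\varepsilon$. Choose a $k$-mask and a constant $L$ with $\mathbb P(y\ne g)+2\{1-\Phi(L)\}<\varepsilon$. Under $P$, the contamination condition then holds with $\sigma=L\sigma_0$, with probability tending to one. Fix $\sigma_0\in(0,1/100]$ small enough and $m$ large enough that the guaranteed error is at most $1/25$.

Given $2n$ observations, compute $\hat\Theta$ from the first $n$. In reduced-rank regression, use the first column of the estimate. Declare $P$ if $\|\hat\Theta\|_F\ge1/2$ and at least 30% of the other $n$ residuals are at most $0.1$ in absolute value.

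Under $P$, when the estimator succeeds, each such residual is this small with probability at least $1-\varepsilon-2\{1-\Phi(2)\}>0.45$. Under $Q$, when $\|\hat\Theta\|_F\ge1/2$, the probability is at most $0.4/\sqrt{2\pi}<0.16$. The error probabilities are thus at most $0.1+o(1)$ and $o(1)$. However, $\xi\to0$ in Theorem 3 for $D=d^{c'}$ with $c'$ small. This contradicts Assumption 3. □

### Appendix 4: Proof of Theorem 4

We use the antiderivatives $\int g\phi=-\phi$ and $\int(1-g^2)\phi=g\phi$. We also use the following elementary fact. If $W$ is a nonnegative function, $t>0$ and $\mathbb E(W(g);E)\ge\mathbb E(W(g);W(g)>t)$ for an event $E$, then $\mathbb P(E)\ge\mathbb P(W(g)>t)$.

*The value of $\varepsilon_1$.* For a 1-mask,
$$
0=\mathbb E\{\operatorname{sign}(y)g\}\ge\mathbb E|g|-2\,\mathbb E(|g|;y\ne g).
$$
Since $\phi(\tau_1)=\phi(0)/2$ for $\tau_1=\sqrt{2\log2}$, this forces $\mathbb P(y\ne g)\ge\mathbb P(|g|>\tau_1)$.

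Conversely, keep $y=g$ when $|g|\le\tau_1$. When $g>\tau_1$, draw $y$ from the density $|y|\phi(y)/\phi(\tau_1)$ on $(-\tau_1,0)$, and proceed symmetrically when $g<-\tau_1$. The altered values contribute $-y\phi(y)\,dy$ to $\mathbb E(g;y\in dy)$, which cancels the contribution of the unaltered values.

*Lower bound on $\varepsilon_2$.* Put $a=1.3$ and $\lambda=a-1/a$. Then $\phi(a)\approx0.171369$ and $\phi(1/a)\approx0.296770$. For a 2-mask, the variable
$$
1(|y|>1/a)\{\lambda\operatorname{sign}(y)g+g^2-1\}
$$
has mean zero. It equals $(\lambda|g|+g^2-1)_+$ when $y=g$, and it is always at least $-(\lambda|g|-g^2+1)_+$. With
$$
W(g)=(\lambda|g|+g^2-1)_++(\lambda|g|-g^2+1)_+,
$$
we obtain
$$
\mathbb E(W;y\ne g)\ge\mathbb E(\lambda|g|+g^2-1)_+=2a\phi(1/a).
$$
For $1/a<\tau<a$, integration gives $\mathbb E(W;|g|>\tau)=4\lambda\phi(\tau)+2\phi(a)/a$. This equals $2a\phi(1/a)$ when $\phi(\tau)\approx0.239256$, that is, at $\tau\approx1.01122$.

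On $|g|\le1/a$ we have $W\le1+\lambda^2/4<1.071$. Beyond $1/a$, the function $W$ increases with $|g|$, and $W(\tau)=2\lambda\tau>1.073$. So $\{|g|>\tau\}$ is a superlevel set of $W$, and
$$
\varepsilon_2\ge2\{1-\Phi(\tau)\}\approx0.31191 .
$$

*Upper bound on $\varepsilon_2$.* We first give a matching principle. Let $z(g)=(g,g^2-1)$. Let $G$ and $O$ be disjoint sets, and let $L$ be a linear functional with $L(z)<0$ on $G$ and $L(z)>0$ on $O$. Give each set the measure $|L(z(g))|\phi(g)\,dg$, and map it to the line $\{L=1\}$ by $g\mapsto z(g)/L(z(g))$. In our applications this map is injective on each set, and the images are bounded.

Suppose that the two image measures have equal mass, and that the image of $G$ is smaller in convex order. Strassen (1965) showed that this is equivalent to the existence of a martingale coupling. Hence there is a coupling $\pi$ of $y\in G$ and $g\in O$ under which
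$$
\mathbb E_\pi\Big\{\frac{z(g)}{L(z(g))}\,\Big|\,y\Big\}=\frac{z(y)}{L(z(y))}.
$$
Leave values in $G$ unaltered, and report $g\in O$ as a draw from $\pi(\cdot\mid g)$. The altered values contribute $-z(y)\phi(y)\,dy$ to $\mathbb E(z(g);y\in dy)$. So both conditional moments vanish on $G$.

Keep $a=1.3$, and define $h$ and $\tau'$ by
$$
h\phi(h)-\tfrac14\phi(\tfrac14)=\phi(1/a)/a-a\phi(a), \tag{14}
$$
$$
2\phi(\tau')=\phi(a)+\phi(1/a)-\phi(\tfrac14)+\phi(h). \tag{15}
$$
We take the solutions $h\approx0.26528$ and $\tau'\approx1.03581$. Up to endpoints, the real line is partitioned by the following two groups and the mirror image of the first:
$$
G_1=(-\tau',-1/a),\qquad O_1=(\tfrac14,h)\cup(\tau',a),
$$
$$
G_2=\{|g|<1/a\}\setminus\{\tfrac14<|g|<h\},\qquad O_2=\{|g|>a\}.
$$

Both comparisons involve the ratio $J(u)=u^4\phi(u)/\phi(1/u)$. The function $\log J(e^t)=4t-\sinh2t$ is concave for $t\ge0$ and vanishes at zero. It is positive at $\log2$ and negative at $\log3$. So there is $u_0\in(2,3)$ with $J>1$ on $(1,u_0)$ and $J<1$ beyond $u_0$.

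For the first group, let $L$ be the first coordinate, and parametrize the line by $(1,u-1/u)$ with $u>0$. In the variable $u$, the image of $O_1$ has density $u\phi(u)$ on $O_1$. The image of $G_1$ has density $u^{-3}\phi(1/u)$ on $(1/\tau',a)$. On the line, the masses agree by (15) and the means agree by (14).

The first density minus the second is nonnegative below $1/\tau'$, negative on $(1/\tau',\tau')$, and nonnegative above $\tau'$. This sign pattern implies the required convex order: subtract from any convex function its chord through the two crossing points, and integrate.

For the second group, let $L$ be the second coordinate, and parametrize the line by $(t/(1-t^2),1)$ with $|t|<1/a$. The image of $O_2$ has density $(1-t^2)\phi(t)J(1/|t|)$. The image of $G_2$ has density $(1-t^2)\phi(t)$ on $G_2$. Both are symmetric, and their masses agree by (14).

Let $F(t)$ be the mass of $(0,t)$ under the image of $G_2$, minus its mass under the image of $O_2$. The function $F$ increases on $(0,1/4)$. On $[1/4,h]$ it is at least $\phi(1/4)/4-3\phi(3)>0$. It increases again on $(h,1/u_0)$, and then decreases to $F(1/a)=0$. So $F\ge0$, and $|t|$ is stochastically larger under the image of $O_2$. For symmetric measures, this implies the required convex order.

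The three groups together define a 2-mask. Therefore
$$
\varepsilon_2\le2\{1-\Phi(\tau')+\Phi(h)-\Phi(\tfrac14)\}\approx2(0.150146+0.005897)<0.3121 .
$$

*Upper bound on $\varepsilon_3$.* Leave $G=(-0.7,0.7)$ unaltered. Let $b\approx1.33414$ solve $b\phi(b)=0.7\phi(0.7)$, and put $E_1=(0.7,b)$ and $E_2=(b,\infty)$. The integral of $(g^2-1)\phi$ is zero over $E_1$ and equals $b\phi(b)$ over $E_2$. Define odd functions $o_1,o_2$ by
$$
\sum_{i=1}^2o_i(y)\int_{E_i}g^j\phi(g)\,dg=-y^j,\qquad j=1,3 .
$$
Solving gives $o_1\approx-9.385y+2.483y^3$ and $o_2\approx2.398y-2.249y^3$.

Put $e_2(y)=(1-y^2)/\{b\phi(b)\}$. Then $e_2>2.3>|o_2|$ on $G$, and $\int_Ge_2\phi=2$. Since $\int_G|o_1|\phi<1.64$, we can add a positive constant to $|o_1|$ to obtain $e_1$ with $\int_Ge_1\phi=2$.

Report $g\in\pm E_i$ as a draw from the density $(e_i\pm o_i)\phi/2$ on $G$. The altered values contribute $-(y,y^2-1,y^3)\phi(y)\,dy$ to the moments of $(g,g^2-1,g^3)$. This is a 3-mask, so $\varepsilon_3\le2\{1-\Phi(0.7)\}<0.484$.

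*Lower bounds on $\varepsilon_4$ and $\varepsilon_{12}$.* Let $\mathcal K_m(y,g)=\sum_{j=0}^mh_j(y)h_j(g)$. For a $2m$-mask, the conditional law of $g$ has the normal moments up to order $2m$. Hence
$$
\mathbb P(g=y\mid y)\,\mathcal K_m(y,y)^2\le\mathbb E\{\mathcal K_m(y,g)^2\mid y\}=\mathcal K_m(y,y).
$$
Direct expansion gives $\mathcal K_2(y,y)=(3+y^4)/2$ and
$$
720\,\mathcal K_6(y,y)=1575+y^4\{(y^4-12y^2+35)^2+11y^4+350\}.
$$
So $\mathbb P(g=y)\le2/3$ for a 4-mask, and $\mathbb P(g=y)\le16/35$ for a 12-mask. □
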